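# Testing for Zero Inflation with Shared Design: A Polyhedral Law for the Likelihood Ratio and the Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated logistic and Poisson models combine an ordinary regression with a logistic regression for structural zeros, often on the same covariates. The first inferential question is whether the second component is needed. When it is not, its coefficients lie at infinity and are unidentified, so Wilks' theorem does not apply. We determine the first-order law that holds instead. Attach an independent exponential height to each covariate vector, and let $T_n$ count the faces of the upper convex hull of the resulting points. We prove that the null log-likelihood ratio is $\log T_n+O_P(\sqrt{\log T_n})$. This holds for every bounded covariate distribution of full rank, with a mild support condition in the logistic case. It covers all sample sizes in standard designs and, in general, all but a set of arbitrarily small logarithmic density. We also prove that $\log T_n$ is the sharp Kullback–Leibler threshold for detecting sparse zero inflation, and that the likelihood ratio test attains it. The main tool is a pivoting argument for hyperplane arrangements, which shows that the union bound is tight whatever the geometry of the covariates.

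## 1 Introduction

Zero-inflated regression describes responses that contain more zeros than a Poisson or logistic model predicts (Lambert, 1992; Hall, 2000). A latent indicator, governed by its own logistic regression, decides whether each response is forced to be zero. Diop et al. (2011) developed likelihood theory for binary responses when one covariate is excluded from this second component.

Tomo et al. (2026) studied the shared design, in which both components use the same covariates. They proved identifiability up to exchange of the components and examined the existence of the maximum likelihood estimate. They also showed that ignoring zero inflation can reverse the sign of a coefficient. Formal inference was left open.

The sign reversal makes it important to decide from the data whether zero inflation is present. The Vuong test is widely used for this purpose but is invalid here (Wilson, 2015). The likelihood ratio test meets a different obstacle. Whenever a hyperplane cuts off a group of zero responses, the model can declare that group structural. Under the null hypothesis such groups arise by chance near the boundary of the covariate cloud, as do regions with a slight excess of zeros. Their contribution to the likelihood depends on the shape of the cloud at all scales.

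This paper makes three contributions. First, we show that the face count of one random polyhedron determines the null behavior of the likelihood ratio, including the leading constant. Second, we evaluate this count for standard designs, obtaining rates from $\log\log n$ to $\log n$. Third, we show that the same count gives the detection boundary for all tests.

Section 2 defines the models and the polyhedron. Section 3 treats the null hypothesis and Section 4 treats detection. Sections 5 and 6 contain a discussion and conclusions. All proofs are in Appendix A.

## 2 Zero-Inflated Regression with Shared Design

### 2.1 Model Definition

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x\in\mathbb R^d$ has first entry $1$. Let $F(u)=1/(1+e^{-u})$. Let $f_\beta(y\mid x)$ be either the Bernoulli law with mean $F(\beta^\top x)$ or the Poisson law with mean $e^{\beta^\top x}$. We call these the logistic and Poisson cases. The zero-inflated model is

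$$
p(y\mid x,\beta,\gamma)=\{1-w_\gamma(x)\}f_\beta(y\mid x)+w_\gamma(x)\mathbf 1\{y=0\},\qquad w_\gamma(x)=1-F(\gamma^\top x).
$$

Write $L(\beta,\gamma)$ for its log-likelihood and $L_0(\beta)$ for that of the ordinary model. The likelihood ratio statistic is $2\Lambda_n$, where

$$
\Lambda_n=\sup_{\beta,\gamma\in\mathbb R^d}L(\beta,\gamma)-\sup_{\beta\in\mathbb R^d}L_0(\beta)\ge0 .
$$

Let $P_0$ denote the ordinary model with true coefficient $\beta^*$. We assume the following throughout.

- **(C1)** The vector $x$ is bounded and $\mathbb E[xx^\top]$ is nonsingular.
- **(C2)** (Logistic case only.) We have $x=(1,x^{(1)},x^{(2)})$, where $x^{(2)}$ is absent or takes finitely many values. Given each value, $x^{(1)}$ assigns probability zero to every affine hyperplane, and its support contains a polynomial arc along which $\beta^{*\top}x$ is not constant.

A polynomial arc is the image of an interval under a polynomial map. Condition (C2) holds if $x^{(1)}$ has conditional densities that are positive on open sets and has a nonzero coefficient vector. It also allows polynomial regression.

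### 2.2 A Random Polyhedron

Let $e_1,\dots,e_n$ be i.i.d. exponential *heights*, independent of the data, and set

$$
Q_n=\{\gamma\in\mathbb R^d:\ \gamma^\top x_i\ge e_i\ \text{ for } i=1,\dots,n\}.
$$

Let $T_n$ be the number of nonempty faces of $Q_n$, including $Q_n$ itself, with $T_0=1$. Define

$$
t_n=\log\mathbb E T_n .
$$

The proper faces correspond to the faces of the upper convex hull of the points $(x_i,e_i)$. The scale of the heights does not affect $T_n$.

**Definition 2.1.** A sample size $n$ is *$K$-regular* if $|t_N-t_n|\le K\{1+|\log(N/n)|\}$ for all $N\ge1$. A *regular sequence* is a sequence $n\to\infty$ of $K$-regular sample sizes, for some fixed $K$.

**Proposition 2.1.** *For every covariate distribution, the sample sizes that are not $K$-regular have upper logarithmic density at most $C_d/K$, where $C_d$ depends only on $d$.*

**Proposition 2.2.** *In each of the following designs, all sample sizes are $K$-regular for some $K$.*

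*(i) Let $x=(1,z,\xi)$, where $\xi$ is absent or takes finitely many values. Given each value, let $z$ be distributed on a fixed convex body $\Omega\subset\mathbb R^q$, with density bounded away from zero and infinity. Let $v(z)$ be the least volume of a cap of $\Omega$ (its intersection with a closed halfspace) containing $z$. Then*

$$
\mathbb E T_n\asymp \mathcal I(n):=\int_\Omega\min\{n,1/v(z)\}\,dz .
$$

*This has order $(\log n)^q$ if $\Omega$ is a polytope. It has order $n^{(q-1)/(q+1)}$ if $q\ge2$ and $\Omega$ has a smooth boundary with positive curvature.*

*(ii) Let $x=(1,z,\dots,z^{2l})$, where $z$ has a positive density on a bounded interval. Then $\mathbb E T_n\asymp n^l$.*

Both propositions are proved in Appendix A.2.

## 3 The Likelihood Ratio under the Null Hypothesis

### 3.1 Prior Work on Testing

Classical tests for excess zeros use a constant inflation probability, or a parameterization in which the null is a finite point (van den Broek, 1995; Jansakul and Hinde, 2002; Min and Czado, 2010). When an unidentified parameter is confined to a compact set, the statistic typically has a limit described by a Gaussian process (Davies, 1977; Tuvaandorj, 2026).

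Without compactness the statistic can diverge. Hartigan (1985) discovered this for univariate normal mixtures, and Liu and Shao (2004) obtained the exact asymptotics there. Fukumizu (2003) gave general divergence criteria and order bounds for neural networks. For ordinary logistic regression, Chardon et al. (2026) determined the worst-case likelihood ratio over designs up to constants, with lower bounds from polynomial designs.

Sharp constants are known for scans over rectangles and other specified shapes (Arias-Castro et al., 2005; Walther, 2010; Sharpnack and Arias-Castro, 2016). Such problems offer many disjoint candidate regions. In our problem the candidates may be forced to overlap, and for general overlapping classes the union bound need not be tight (Addario-Berry et al., 2010). We know of no earlier result giving the growth rate of $\Lambda_n$, even for one design.

### 3.2 The Polyhedral Law

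**Theorem 3.1.** *Under $P_0$, along every regular sequence,*

$$
t_n-O_P(\sqrt{t_n})\ \le\ \Lambda_n\ \le\ t_n+O_P\{\log(2+t_n)\},
$$

*and $\log T_n=t_n+O_P\{\log(2+t_n)\}$.*

Appendices A.3 and A.4 contain the proof. As in Wilks' theorem, the leading term depends neither on $\beta^*$ nor on the response family. It can be computed from the covariates before any response is observed.

**Corollary 3.2.** *If $t_n\to\infty$, then $\Lambda_n/\log T_n\to1$ in $P_0$-probability along a set of sample sizes of logarithmic density one. For the designs of Proposition 2.2, $2\Lambda_n/a_n\to1$ in $P_0$-probability along all sample sizes, where:*

| Continuous covariates | $a_n$ |
|---|---|
| $q$ covariates on a box or other polytope | $2q\log\log n$ |
| $q\ge2$ covariates on a smooth, positively curved body | $2\frac{q-1}{q+1}\log n$ |
| Polynomial of degree $2l$ in one covariate | $2l\log n$ |

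In these designs any fixed chi-squared critical value has type I error tending to one. Likewise, AIC selects the zero-inflated model with probability tending to one. With a single covariate, adding its square raises the statistic from $2\log\log n$ to $2\log n$.

**Corollary 3.3.** *Suppose that $t_n\to\infty$ along a regular sequence, and fix $B$. With $P_0$-probability tending to one, $L$ has no maximizer at which both slope vectors have norm at most $B$.*

The corollaries are proved in Appendix A.5. Thus, without zero inflation, the maximum likelihood estimate either fails to exist or has diverging slopes.

## 4 The Detection Boundary

Let $P_\gamma$ be the law of the sample under $(\beta^*,\gamma)$, and let $D_n(\gamma)=\mathrm{KL}(P_\gamma\|P_0)$. Consider the alternatives

$$
\mathcal G_n(s)=\{\gamma:\ D_n(\gamma)\ge s,\ \ \mathbb E w_\gamma(x)\le n^{-1/2}\}.
$$

The second restriction says that at most $\sqrt n$ structural zeros are expected. It prevents a change in $\beta$ from absorbing the signal.

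**Theorem 4.1.** *Suppose that $t_n\to\infty$ along a regular sequence.*

*(i) If $(s_n-t_n)/\sqrt{t_n}\to-\infty$, then every sequence of tests $\phi_n$ satisfies*

$$
\liminf\Big\{\mathbb E_0\phi_n+\sup_{\gamma\in\mathcal G_n(s_n)}\mathbb E_\gamma(1-\phi_n)\Big\}\ge1,
$$

*even if $\beta^*$ and the covariate distribution are known.*

*(ii) If $(s_n-t_n)/\sqrt{t_n}\to+\infty$, then this sum of errors tends to zero for the test that rejects when $\Lambda_n>\log T_n+\sqrt{\log T_n}$.*

The proof is in Appendix A.5. By part (i), no choice of statistic avoids the cost $t_n$. The test in part (ii) pays this cost, to first order, without knowing $\beta^*$ or the covariate distribution.

## 5 Discussion

The polyhedron has a statistical meaning. With heights of rate two, $\gamma$ violates about $\sum_iw_\gamma(x_i)^2$ constraints on average, up to a constant factor. This sum also measures the information for distinguishing $\gamma$ from the null. The faces of $Q_n$ therefore count the different forms of zero inflation that are barely visible.

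The difficult step is to show that overlaps among these forms do not reduce the maximum of the likelihood. Lemma A.5 constructs a prior with small overlaps from the face count alone, without symmetry or smoothness assumptions.

The results have three limitations. They locate $\Lambda_n$ but do not give a limit distribution, so they do not supply exact critical values at a fixed level. They assume bounded covariates of fixed dimension. Finally, for general covariate distributions they make no claim at irregular sample sizes.

## 6 Concluding Remarks

In testing for zero inflation with a shared design, the size of the null likelihood ratio is determined by the number of faces of a random polyhedron built from the covariates. The logarithm of this number is also the amount of information that any test needs to detect sparse zero inflation in the worst case.

## Appendix A: Proofs

### A.1 Conventions and a Counting Lemma

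Constants $c,C>0$ may depend on the covariate distribution, $\beta^*$ and $K$. Unless stated otherwise, heights have rate two.

To each pair $(x_i,e_i)$ we attach an *upper* constraint $\gamma^\top x_i\ge e_i$ and a *lower* constraint $\gamma^\top x_i\ge-4e_i$. A lower constraint is slack on $Q_n$, and it is violated only if its upper partner is. The two thresholds together have intensity

$$
\varphi(u)=2e^{-2u}\mathbf 1\{u>0\}+\tfrac12e^{u/2}\mathbf 1\{u<0\}.
$$

Let $A(\gamma)$ be the set of constraints violated at $\gamma$. By Sauer's lemma, these sets have at most $(k+1)^d$ traces on any $k$ constraints.

Almost surely the system is *simple*: the constraints tight at any one point have linearly independent normals. Faces of $Q_n$ correspond bijectively to their tight sets, which have at most $d$ elements.

Put $\mu(\gamma)=\mathbb P(e>\gamma^\top x)$. The expected counting measure of the vertices of $Q_N$ is

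$$
\rho_N(d\gamma)=\binom Nd\{1-\mu(\gamma)\}^{N-d}\sigma(d\gamma), \tag{1}
$$

where $\sigma$ is the possibly defective law of the intersection point of $d$ upper hyperplanes. By (C1), the covariates span $\mathbb R^d$ except with exponentially small probability. When they do, every face contains a vertex. Hence

$$
\mathbb E T_N\le2^d\rho_N(\mathbb R^d)+o(1). \tag{2}
$$

The next lemma is the sampling argument of Clarkson and Shor (1989).

**Lemma A.1.** *Give each of $x_1,\dots,x_N$ a total of $\kappa$ independent heights, and let $k\ge\kappa$. Let $M$ count the distinct sets $A(\gamma)$ of size at most $k$. Choose $N'=\lfloor N\kappa/(2k)\rfloor$ of the covariate vectors at random, with one random height for each, and let $T'$ be the resulting face count. Then $\mathbb E[M\mid x_1,\dots,x_N]\le Ck^{2d}\,\mathbb E[T'\mid x_1,\dots,x_N]$.*

*Proof.* If $N'<2d$, there are at most $Ck$ constraints and Sauer's lemma suffices. Otherwise, first consider only upper constraints.

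The closure of each relevant cell contains a minimal face of the arrangement. This face is determined by its tight set $I$, violates at most $k$ constraints, and borders at most $2^d$ cells. The set $I$ is selected with probability at least $ck^{-d}$. Given that event, each violated constraint is selected with probability at most $1/(2k)$. So $I$ is the tight set of a face of the sampled polyhedron with probability at least $ck^{-d}/2$.

Sum over $I$. The lower constraints multiply the count by at most $(k+1)^d$. ∎

### A.2 Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* We have $\mathbb E T_n=\sum_{j\le d}\binom nj\alpha_{j,n}$, where $\alpha_{j,n}$ is the probability that $\{1,\dots,j\}$ is a tight set of $Q_n$. This probability is nonincreasing in $n$. Thus

$$
t_N\le t_n+C_d\qquad(n\le N\le2n). \tag{3}
$$

Since $t_n\ge0$, the increments $b_j=|t_{2^{j+1}}-t_{2^j}|$ satisfy $\sum_{j<J}b_j\le C_dJ$.

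Call $j$ bad if the average of $b$ over some integer interval containing $j$ exceeds $K'$. For large $K'$ and $j\le J$, such an interval must lie in $[0,2J]$. The Hardy–Littlewood maximal inequality then shows that at most $C_dJ/K'$ indices $j\le J$ are bad.

If $j$ is not bad, then $|t_{2^l}-t_{2^j}|\le K'(|l-j|+1)$ for all $l$. By (3), $t_{2^{l+1}}-C_d\le t_N\le t_{2^l}+C_d$ whenever $2^l\le N\le 2^{l+1}$. So every $n\in[2^j,2^{j+1})$ is $C_dK'$-regular. ∎

*Proof of Proposition 2.2.* (i) Here we use heights of rate one. Write a cap as $\{z\in\Omega:h(z)\le1\}$, with $h$ affine and $\min_\Omega h=0$. Convexity gives $\operatorname{vol}\{h\le s\}\le s^q\operatorname{vol}\{h\le1\}$ for $s\ge1$. Therefore

$$
\int_\Omega e^{-h}\le C\operatorname{vol}\{h\le1\}. \tag{4}
$$

For the lower bound, take the smallest cap containing $z_i$. The affine function $e_i-2+h$ violates constraint $i$, and by (4) it has $\mu\le Ce^{-e_i}v(z_i)$. Suppose that $e^{-e_i}v(z_i)\le1/n$. For large $n$, with probability at least $c$ this function violates no other upper constraint, and then constraint $i$ defines a facet. Summing over $i$ gives $\mathbb E T_n\ge c\,\mathcal I(n)$.

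For the upper bound, we use the economic cap covering theorem (Bárány and Larman, 1988; Bárány, 2008). It gives $\eta_0>0$ such that, for $\eta\le\eta_0$, there are at most $C\operatorname{vol}\{v\le\eta\}/\eta$ caps of volume at most $C\eta$, one of which contains any given cap of volume at most $\eta$.

Suppose that $\mu(\gamma)\le\epsilon$. Let $u(z)=\min_\xi\gamma^\top(1,z,\xi)$, which is affine. Let $z_*$ minimize $u$ on $\Omega$, and put $a=\max\{u(z_*),0\}$ and $j=\lfloor a\rfloor$. The cap $\{u\le a+1\}$ has volume at most $\eta_j:=C\epsilon e^j$.

If $\eta_j\le\eta_0$, this cap lies in a covering cap $\{h\le1\}$. We claim that

$$
\max(u,0)\ge j-1+h\quad\text{on }\Omega .
$$

This is clear where $h\le1$. If $h(z)=s>1$, then $z_*+\theta(z-z_*)$ lies outside the covering cap for $1/s<\theta\le1$, so $u>a+1$ there. Hence $u(z)\ge a+s$, proving the claim.

Thus every upper constraint tight at $\gamma$ comes from the region $\{(z,e):e\ge j-1+h(z)\}$, which has probability at most $C\epsilon$ by (4). If $\eta_j>\eta_0$, use instead the region $\{e\ge j_0\}$, where $j_0\geq 0$ is the least such index. It too has probability at most $C\epsilon$. The total number of regions is at most

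$$
1+C\sum_{j\ge0}\operatorname{vol}\{v\le\eta_j\}/\eta_j\le C\,\mathcal I(1/\epsilon).
$$

Take $\epsilon=2^l/n$ with $l\ge0$. The expected number of vertices with $\epsilon/2<\mu\le\epsilon$ is at most $C\,\mathcal I(n)2^{ld}\exp(-c2^l)$. For $l=0$ the same bound covers all vertices with $\mu\le1/n$. Summing and using (2) gives $\mathbb E T_n\le C\,\mathcal I(n)$.

The volume of $\{v\le\eta\}$ has order $\eta\log^{q-1}(1/\eta)$ for polytopes and $\eta^{2/(q+1)}$ in the smooth case (Bárány and Larman, 1988). Integration gives the stated orders. Regularity holds because $\mathcal I(n)$ is nondecreasing and $\mathcal I(n)/n$ is nonincreasing.

(ii) Given a set $I$ of $l$ observations, interpolate their heights by a polynomial and add a large multiple of $\prod_{i\in I}(z-z_i)^2$. This shows that $I$ is a tight set, so $T_n\ge\binom nl$. By the upper bound theorem (McMullen, 1970), a polyhedron in $\mathbb R^{2l+1}$ with at most $n$ facets has $O(n^l)$ faces. Regularity follows. ∎

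### A.3 Proof of Theorem 3.1: Upper Bound

Put $\tilde y=\mathbf 1\{y>0\}$ and $G(\beta^\top x)=1-f_\beta(0\mid x)$. Write

$$
p=G(\beta^{*\top}x)\in[c,1-c],\qquad \pi_{\beta,\gamma}=G(\beta^\top x)(1-w_\gamma).
$$

For a function of $x$, let $\|\cdot\|$ be the Euclidean norm of its values at $x_1,\dots,x_n$. Define

$$
\ell(\pi)=\sum_i\Big\{\tilde y_i\log\frac{\pi_i}{p_i}+(1-\tilde y_i)\log\frac{1-\pi_i}{1-p_i}\Big\}.
$$

In the logistic case, $L(\beta,\gamma)-L_0(\beta^*)=\ell(\pi_{\beta,\gamma})$, and we set $\lambda=0$.

In the Poisson case we must add the zero-truncated log-likelihood ratio of the positive counts. It is concave in $\beta$ and has gradient $O_P(\sqrt n)$ at $\beta^*$. With probability tending to one, its Hessian is at most $-cnI$ on the unit ball around $\beta^*$. Hence, uniformly in $(\beta,\gamma)$,

$$
L(\beta,\gamma)-L_0(\beta^*)\le\ell(\pi_{\beta,\gamma})-\lambda n\min(|\beta-\beta^*|^2,1)+O_P(1), \tag{5}
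$$

with a constant $\lambda>0$ in the Poisson case.

The next lemma combines Lemma A.1 with the packing argument of Dudley (1978). It is a version of the shallow packing lemma (Dutta et al., 2016).

**Lemma A.2.** *Let $n$ be $K$-regular and $r\ge1$. There is a function $Z_r\ge1$ of the covariates, with $\mathbb E Z_r\le e^{t_n}(Cr)^K$, such that for $0<\eta\le1$ every $\eta$-separated subset of $\{w_\gamma:\|w_\gamma\|^2\le r\}$ has at most $Z_r\{Cr\log(3Z_r)/\eta\}^C$ elements.*

*Proof.* Condition on the covariates and take $M$ separated elements. Draw $\kappa=\lceil C\eta^{-2}\log(4M)\rceil$ heights per observation.

Since $\min(1,e^{-2u})\le4F(-u)^2$, each element violates at most $8\kappa r$ constraints in expectation. Since $|\partial_uF(-u)^2|\le4\varphi(u)$, one height at $x_i$ distinguishes $A(\gamma)$ from $A(\gamma')$ with probability at least $c\{w_\gamma(x_i)-w_{\gamma'}(x_i)\}^2$. So two given elements have the same violated set with probability at most $e^{-c\kappa\eta^2}\le1/(4M)$.

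Thus, in expectation, there are at least $M/2$ distinct violated sets of size at most $32\kappa r$. Lemma A.1 gives $M\le C(\kappa r)^{2d}Z_r$, where $Z_r$ is the conditional expected face count of a subsample of size $\lfloor n/(64r)\rfloor$. Regularity bounds $\mathbb E Z_r$.

Using $\log^{2d}(4M)\le C\sqrt M$, we first get $M\le Z_r^2(Cr/\eta)^C$. Substituting this into $\kappa$ proves the lemma. ∎

Put $\Delta(\beta,\gamma)=n|\beta-\beta^*|^2+\|w_\gamma\|^2$. Below we use the uniform law of large numbers for bounded classes formed by continuous operations from functions whose level sets are halfspaces.

**Lemma A.3.** *There is $\epsilon_0\in(0,1]$ such that, with probability tending to one,*

$$
\|\pi_{\beta,\gamma}-p\|^2+\lambda n|\beta-\beta^*|^2\ge c\,\Delta(\beta,\gamma)
$$

*for all $|\beta-\beta^*|\le\epsilon_0$ and all $\gamma$.*

*Proof.* The identity $\pi-p=\{G(\beta^\top x)-p\}(1-w)-pw$ gives $\|w\|\le C(\|\pi-p\|+\sqrt n|\beta-\beta^*|)$. This settles the Poisson case.

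In the logistic case it remains to show that $\sqrt n|\beta-\beta^*|\le C\|\pi-p\|$. Write $\beta=\beta^*+\epsilon v$ with $|v|=1$, and put $h_v=(1-p)v^\top x$. Then

$$
\pi-p=\epsilon F(\beta^\top x)\{h_v-w_\gamma/\epsilon+O(\epsilon)\}.
$$

Fix $H>\sup|x|$. Truncating $w_\gamma/\epsilon$ at $H$ does not increase its distance from $h_v$. By the uniform law of large numbers, it suffices to show that

$$
\liminf_{\epsilon\to0}\ \inf_{v,\gamma}\ \mathbb E\{h_v-\min(w_\gamma/\epsilon,H)\}^2>0 .
$$

If this fails, then $w_{\gamma_j}/\epsilon_j\to h_v$ almost surely for some unit vector $v$ and some sequence with $\epsilon_j\to0$. Call each value of $x^{(2)}$ a *stratum*. By (C1) and (C2), there is a stratum on which $v^\top x\ne0$ almost surely.

On this stratum the affine functions $-\gamma_j^\top x-\log\epsilon_j$ converge almost surely to $\log h_v$, which must therefore be affine. Hence

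$$
v^\top x=e^{a^\top x}(1+e^{\beta^{*\top}x})
$$

on the support of the stratum, for some $a$. Restrict this identity to the arc in (C2) and continue it to complex values of the arc parameter. The left side is a polynomial. The right side has infinitely many zeros and is not identically zero. This is a contradiction. ∎

**Lemma A.4.** *Along a regular sequence,*

$$
\sup_{|\beta-\beta^*|\le\epsilon_0,\ \gamma}\{\ell(\pi_{\beta,\gamma})-\lambda n|\beta-\beta^*|^2\}\le t_n+O_P\{\log(2+t_n)\}.
$$

*If the slopes of $\gamma$ are restricted to a bounded set, the supremum is $O_P(1)$ along all sample sizes.*

*Proof.* Let $\tau=\max(t_n,\tau_0)$ for a large constant $\tau_0$, and let $r$ range over $2^j\tau^2$, $j\ge0$. By Markov's inequality, $Z_r\le e^\tau r^{K+1}$ for all these $r$, except with probability $C/\tau^2$. Condition on covariates for which this and Lemma A.3 hold.

Use the distance $\sqrt n|\beta-\beta'|+\|w_\gamma-w_{\gamma'}\|$. By Lemma A.2, the set $\{\Delta\le r\}$ has $\eta$-packing number at most $e^\tau(r/\eta)^C$. Split the parameters into the shells $\{\Delta\le\tau^2\}$ and $\{r/2<\Delta\le r\}$, $r>\tau^2$. In each shell choose an $r^{-3}$-net with at most $e^\tau r^C$ points.

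Within a shell put $\tilde\pi=\max(\pi,1/r)$. A changed coordinate has $w_\gamma\ge1/2$, so at most $4r$ coordinates change, and $\ell(\pi)\le\ell(\tilde\pi)+8$. With $\operatorname{kl}$ denoting the Bernoulli divergence,

$$
\ell(\tilde\pi)=\sum_i(\tilde y_i-p_i)(\operatorname{logit}\tilde\pi_i-\operatorname{logit}p_i)-\sum_i\operatorname{kl}(p_i,\tilde\pi_i).
$$

Between parameters at distance at most $r^{-3}$, the second sum and the penalty change by at most $Cr^{-3/2}$. The first sum has sub-Gaussian increments for $Cr$ times our distance. Apply Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) to the differences over such pairs. Except with probability $2e^{-r^2}$, all of them are at most

$$
Cr\int_0^{r^{-3}}\sqrt{\tau+C\log(r/\eta)}\,d\eta+C/r\le1 .
$$

Up to an additive constant, it therefore suffices to consider the nets.

In the first shell, $\mathbb E e^{\ell(\tilde\pi)}=1$. So the maximum over the net exceeds $\tau+C\log\tau$ with probability at most $1/\tau$.

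In the other shells we use

$$
\mathbb E e^{\ell(\tilde\pi)/2}\le e^{-\|\tilde\pi-p\|^2/8},\qquad \|\tilde\pi-p\|\ge\|\pi-p\|/2 .
$$

By Lemma A.3, the penalized maximum over the net is positive with probability at most $e^\tau r^Ce^{-cr}$. The total failure probability is at most $C/\tau+o(1)$. Since $\tau_0$ is arbitrary, the first assertion follows.

Now suppose that the slopes $\gamma_{-0}$ are bounded, and put $a=F(-\gamma_0)$. Then $w_\gamma(x)\asymp a$, so $\|w_\gamma\|^2\le r$ implies $a\le C\sqrt{r/n}$. The map $(\sqrt n\,a,\gamma_{-0})\mapsto w_\gamma$ is $C\sqrt r$-Lipschitz on a set of diameter $C\sqrt r$. The packing number is thus at most $(Cr/\eta)^C$, and the same proof works with $\tau=\tau_0$. ∎

We now remove the restriction on $\beta$. The inequality $\log u\le2(\sqrt u-1)$ and the uniform law of large numbers give

$$
\ell(\pi_{\beta,\gamma})\le-\tfrac n4\,\mathbb E(\pi_{\beta,\gamma}-p)^2+o_P(n) \tag{6}
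$$

uniformly in $(\beta,\gamma)$. In the Poisson case, (5) and (6) exclude $|\beta-\beta^*|>\epsilon_0$.

In the logistic case, take any sequence with $\pi_{\beta_j,\gamma_j}\to p$ in $L^2$, and restrict both linear predictors to a stratum. Along a subsequence, each restricted coefficient vector either converges or diverges in a limiting direction. In the latter event its logistic factor tends to $0$ or $1$ almost surely by (C2). The limit must be $1$, since $p>0$. The two vectors cannot both diverge, since $p<1$.

Nor can both converge. That would give, on the arc in (C2), an identity

$$
e^{P_1}+e^{P_2}+e^{P_1+P_2}=e^{P}
$$

with real polynomials $P_1,P_2$ and a nonconstant polynomial $P$. Exponentials of real polynomials that are distinct modulo constants are linearly independent, as their growth at infinity shows. Since all coefficients on the left are positive, $P_1$, $P_2$ and $P_1+P_2$ would all equal $P$ modulo constants. This forces $P$ to be constant.

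Thus exactly one predictor converges on each stratum, and its limit is $\beta^{*\top}x$. If it is the same predictor on all strata, its coefficient vector tends to $\beta^*$. Otherwise the coefficients of $x^{(1)}$ converge to the true ones in both predictors.

Decrease $\epsilon_0$ so that Lemma A.4 also applies within each stratum. We have shown that a sufficiently small value of $\mathbb E(\pi_{\beta,\gamma}-p)^2$ implies one of the following.

1. After a possible exchange of $\beta$ and $\gamma$, we have $|\beta-\beta^*|\le\epsilon_0$.
2. Both coefficient vectors of $x^{(1)}$ are within distance $1$ of the true one. On each stratum, one restricted predictor is within $\epsilon_0$ of the truth.

Lemma A.4 covers the first case. Its second assertion, applied within each stratum, bounds the second case by $O_P(1)$. All other parameters are excluded by (6). Since $\Lambda_n\le\sup L-L_0(\beta^*)$, the upper bound follows. ∎

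### A.4 Proof of Theorem 3.1: Lower Bound

The following deterministic lemma is the main step. Its walk freezes one constraint at a time, in the manner of Beck and Fiala (1981). Obtaining a well-spread measure by duality is an idea of Talagrand (2010), and the exponential overlap criterion appears in Addario-Berry et al. (2010).

**Lemma A.5.** *Consider a finite simple system of affine constraints $f_a(\gamma)\ge0$ on $\mathbb R^d$ whose feasible polyhedron has $T$ faces. Give the constraints weights $\omega_a\in[0,1]$, and write $\omega(S)=\sum_{a\in S}\omega_a$. Let $s>0$, $k\ge2$ and $0<\delta\le1$. Suppose that $|A(\gamma)|\le k$ whenever $\omega(A(\gamma))<s+1$.*

*If $T>e^s(k/\delta)^{C_d}$, there is a finitely supported probability measure $\nu$ on $\{\gamma:s\le\omega(A(\gamma))<s+1\}$ such that*

$$
\iint e^{\omega(A(\gamma)\cap A(\gamma'))}\,d\nu(\gamma)\,d\nu(\gamma')\le1+\delta .
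$$

*Proof.* Let $\mathcal A$ be the family of sets $A(\gamma)$ of weight less than $s+1$. Let $\mathcal A_s$ consist of those of weight at least $s$. Put $\bar A(\gamma)=\{a:f_a(\gamma)\le0\}$. By simplicity, every set between $A(\gamma)$ and $\bar A(\gamma)$ equals $A(\gamma')$ for some $\gamma'$.

For a probability measure $\nu$ on $\mathcal A$, define

$$
U(S)=\sum_A\nu(A)e^{\omega(S\cap A)},\qquad U_a(S)=\sum_{A\ni a}\nu(A)e^{\omega(S\cap A)} .
$$

We shall prove the following claim: *for every $\nu$, some $S\in\mathcal A_s$ has $U(S)\le1+\delta$.*

The claim implies the lemma. It shows that $\mathcal A_s$ is nonempty, so we may choose $\nu$ on $\mathcal A_s$ to minimize the double integral. Differentiating toward the point mass at any $S\in\mathcal A_s$ shows that the minimum is at most $U(S)$.

*Step 1: a walk from each face.* Fix $\nu$ and put $\theta=\delta/(2k)$. Fix a box whose interior meets the relative interior of every face. For each affine subspace $V$ that contains a point with $\omega(A(\gamma))<s$, fix one such point $o(V)$. These choices are common to all walks.

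A state is a triple $(\gamma,V,S)$, with $\gamma$ in both $V$ and the box, and $A(\gamma)\subset S\subset\bar A(\gamma)$. Start in the relative interior of a face, with $V=\mathbb R^d$ and $S=\emptyset$. Repeatedly apply the first applicable rule below, where $h=\gamma-o(V)$.

1. If $\omega(S)\ge s$, stop with *success*. Otherwise, if $h=0$, stop with *failure*.
2. If $\gamma$ lies on a facet of the box through which $h$ points outward, intersect $V$ with the hyperplane of that facet.
3. If a tight $f_a$ strictly increases along $h$, intersect $V$ with $\{f_a=0\}$. Note that $a\in A(o(V))$ for the old $V$.
4. If a tight $f_a$ with $a\notin S$ strictly decreases along $h$, add $a$ to $S$, provided that $U_a(S)\le\theta$. If instead $U_a(S)>\theta$, call $a$ *heavy* and intersect $V$ with $\{f_a=0\}$.
5. Move along $h$ until another constraint becomes tight or another facet of the box is reached.

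Each intersection lowers $\dim V$. While $V$ is fixed, the walk follows one ray. Hence it terminates. Neither $S$ nor $\bar A(\gamma)$ ever shrinks.

Throughout, $S\in\mathcal A$, so $|S|\le k$. Adding $a$ increases $U(S)$ by $(e^{\omega_a}-1)U_a(S)\le2\theta$. Therefore $U(S)\le1+\delta$ at all times. It remains to show that fewer than $T$ walks fail.

*Step 2: guessing the heavy constraints.* We define random sets $A_1,\dots,A_d$ without reference to any walk. Write $W_j=A_1\cup\dots\cup A_j$, with $W_0=\emptyset$. Given the past, choose $J$ uniformly from the distinct sets

$$
A\cap A'\cap W_{j-1},\qquad A\in\mathcal A,\quad \nu(A')>0 .
$$

There are at most $H=(dk+1)^{2d}$ of these. Then draw $A_j$ from $\nu$ conditioned on containing $J$.

Consider a failed walk with final set $S$ and heavy constraints $a_1,\dots,a_l$, where $l\le d$. By monotonicity, $U_{a_j}(S)>\theta$. For every $J\subset S$,

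$$
\nu\{A:A\supset J\}\,e^{\omega(J)}\le U(S)\le2 .
$$

For $A'$ in the support of $\nu$, the set $J=S\cap A'\cap W_{j-1}$ is one of the available choices. Hence

$$
\mathbb P(A_j=A'\mid\text{past})\ge\frac{\nu(A')}{2H}\,e^{\omega(S\cap A'\cap W_{j-1})} .
$$

Summing over $A'\ni a_j$ gives

$$
\mathbb E\Big[\mathbf 1\{a_j\in A_j\}\,e^{\omega((S\cap A_j)\setminus W_{j-1})}\ \Big|\ \text{past}\Big]\ge\frac{U_{a_j}(S)}{2H}\ge\frac\theta{2H}.
$$

Iterate this for $j=1,\dots,l$. The sets in the exponents are disjoint subsets of $S$, and $\omega(S)<s$. We obtain

$$
\mathbb P(a_1,\dots,a_l\in W_d)\ge e^{-s}\{\theta/(2H)\}^d . \tag{7}
$$

*Step 3: counting failures.* Fix $W_d$, and consider failed walks whose heavy constraints all lie in $W_d$. At each intersection, the hyperplane comes from $W_d$, from $A(o(V))$, or from the box. So there are at most $(dk+k+2d+1)^d$ possible final subspaces $V$.

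A failed walk ends at $o(V)$. The tight set of its starting face is therefore contained in $\bar A(o(V))$, which has at most $k+d$ elements. Thus each final $V$ accounts for at most $(k+d+1)^d$ starting faces.

Summing (7) over failed walks shows that their number is at most

$$
e^s(2H/\theta)^d(dk+k+2d+1)^d(k+d+1)^d\le e^s(k/\delta)^{C_d}<T .
$$

Some walk succeeds, which proves the claim. ∎

We next choose weights that represent Kullback–Leibler information. The lower bounds in Theorem 3.1 are trivial along subsequences on which $t_n$ is bounded. So assume that $t=t_n\to\infty$, and put $m=\lceil t\rceil^7$. Define

$$
\psi(x,u)=\operatorname{kl}(pF(u),p),\qquad \Psi(\gamma,\gamma')=\mathbb E\,\psi\big(x,\max(\gamma^\top x,\gamma'^\top x)\big).
$$

Then $D_n(\gamma)=n\Psi(\gamma,\gamma)$, and Pinsker's inequality gives $\psi(x,u)\ge cF(-u)^2$. Direct differentiation gives

$$
g(x,u):=-\partial_u\psi(x,u)=pF'(u)\log\Big(1+\frac{e^{-u}}{1-p}\Big).
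$$

Thus $g\le C\varphi$ everywhere, and $g\ge c\varphi$ for $u>0$.

In an auxiliary sample of size $N$, give a constraint with covariate $x$ and threshold $u$ the weight $g(x,u)/\{m\varphi(u)\}$. Every weight is at most $C/m$, and

$$
|A(\gamma)|\le Cm\,\omega(A(\gamma)),\qquad \mathbb E\,\omega(A(\gamma)\cap A(\gamma'))=(N/m)\Psi(\gamma,\gamma').
$$

**Lemma A.6.** *For any choice of $N$ with $n\le N\le mn$, the following hold with probability tending to one.*

*(i) For all $\gamma,\gamma'$ with $\omega(A(\gamma))\le t+1$,*

$$
|\omega(A(\gamma)\cap A(\gamma'))-(N/m)\Psi(\gamma,\gamma')|\le t^{-2}.
$$

*(ii) $T_N\ge e^tt^{-C}$.*

*Proof.* (i) If the assertion fails, it fails at a pair with $(N/m)\Psi(\gamma,\gamma)\le t+2$. Indeed, if this quantity is larger, raise the intercept of $\gamma$ until it equals $t+2$, and take $\gamma'=\gamma$.

Draw an independent second sample, with weights $\omega'$. For the chosen pair, both $\omega'(A(\gamma))$ and $\omega'(A(\gamma)\cap A(\gamma'))$ have variance at most $Ct/m\le Ct^{-6}$. With probability at least $1/2$, both are within $t^{-2}/2$ of their means. In that event $\gamma$ violates at most $k=Cmt$ constraints of the pooled sample, and the two weights of the intersection differ by more than $t^{-2}/2$.

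By Lemma A.1, Sauer's lemma and regularity, the expected number of pooled sets $A(\gamma)\cap A(\gamma')$ with $|A(\gamma)|\le k$ is at most $e^tt^C$. Randomly swap corresponding observations of the two samples. For each such set, Hoeffding's inequality bounds the probability of the stated difference by

$$
2\exp(-ct^{-4}m^2/k)\le2e^{-ct^2}.
$$

The failure probability is therefore at most $e^{t}t^Ce^{-ct^2}\to0$.

(ii) Let $N_1=2\lceil t\rceil^2N$ and $\rho=\rho_{N_1}$. By (2) and regularity, $\rho(\mathbb R^d)\ge e^tt^{-C}$. Comparing (1) at $N_1$ and $N_1/2$ gives

$$
\rho\{\mu>4t/N_1\}\le Ce^{-2t}\,\mathbb E T_{N_1/2}=o(1).
$$

A point with $\mu\le4t/N_1$ lies outside $Q_N$ with probability at most $2/t$. By Markov's inequality, $\rho(Q_N)\ge e^tt^{-C}$ with probability tending to one.

On the other hand, (i) implies that $\mu(\gamma)\le C\Psi(\gamma,\gamma)\le Cm/N$ throughout $Q_N$. Intersect $Q_N$ with a large box in general position. The result is a simple polytope with at most $3^dT_N$ vertices, so its barycentric subdivision has at most $CT_N$ simplices.

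If an upper hyperplane meets one of these simplices, its constraint is tight or violated at a corner. For a fresh observation this has probability at most $Cm/N$. Each simplex therefore has $\rho$-measure at most $(CN_1m/N)^d$. Letting the box grow gives $\rho(Q_N)\le T_Nt^C$, which proves (ii). ∎

Part (ii) with $N=n$, together with Markov's inequality, proves the assertion about $\log T_n$ in Theorem 3.1.

*Construction of the prior.* Fix $M\ge1$ and put

$$
b=M\sqrt t,\qquad \delta=e^{-3b},\qquad s=t-(3C_d+1)b,
$$

with $C_d$ from Lemma A.5. Constants below do not depend on $M$. Fix one auxiliary sample of size $N=mn$ that satisfies Lemma A.6. For large $t$, Lemma A.5 applies with $k=Cmt$.

Abbreviate $\omega(A(\gamma)\cap A(\gamma'))$ to $\omega$. We obtain a prior $\nu$ such that, on its support,

$$
|D_n(\gamma)-s|\le2,\qquad n\Psi(\gamma,\gamma')\le\omega+t^{-2},\qquad \iint(e^\omega-1)\,d\nu\,d\nu\le\delta . \tag{8}
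$$

Write $w_\gamma w_{\gamma'}$ as the product of their minimum and their maximum. Cauchy–Schwarz and Pinsker's inequality give

$$
n\,\mathbb E[w_\gamma w_{\gamma'}]\le C\sqrt{t\,n\Psi(\gamma,\gamma')}\le C\sqrt{t(\omega+t^{-2})}. \tag{9}
$$

*The second moment.* We use the truncated second moment method (Ingster, 1997). The likelihood ratio of the data is

$$
R_\gamma=\frac{dP_\gamma}{dP_0}=\prod_i\{1+w_\gamma(x_i)\zeta_i\},\qquad \zeta_i=\frac{p_i-\tilde y_i}{1-p_i}.
$$

For an open or closed halfspace $I$, let $\ell_\gamma(I)=\sum_{x_i\in I}\log\{1+w_\gamma(x_i)\zeta_i\}$. Define the event

$$
\mathcal E_\gamma=\Big\{\sup_I|\ell_\gamma(I)-\mathbb E_\gamma\ell_\gamma(I)|\le b\Big\},
$$

where $I$ may also be the whole space. Since $(1-w)\log^2(1-w)\le Cw^2$,

$$
n\,\mathbb E_\gamma\log^2(1+w_\gamma\zeta)\le Cn\,\mathbb E w_\gamma^2\le CD_n(\gamma). \tag{10}
$$

For a VC class, the expected supremum of the centered sums is at most $C\sqrt n$ times the $L^2$ norm of an envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $P_\gamma(\mathcal E_\gamma^c)\le C/M$.

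Set $Z=\int R_\gamma\mathbf 1_{\mathcal E_\gamma}\,d\nu$. Then $\mathbb E_0Z\ge1-C/M$. To bound $\mathbb E_0Z^2$, we distinguish two kinds of pairs.

If $\omega\le t^{-2}$, then (9) gives

$$
\mathbb E_0[R_\gamma R_{\gamma'}]=\Big(1+\mathbb E\frac{p\,w_\gamma w_{\gamma'}}{1-p}\Big)^n\le e^{C/\sqrt t}.
$$

If $\omega>t^{-2}$, let $I=\{x:\gamma^\top x\ge\gamma'^\top x\}$. Then

$$
R_\gamma R_{\gamma'}=\exp\{\ell_\gamma(I)+\ell_{\gamma'}(I^c)\}\prod_i\big[1+\max\{w_\gamma(x_i),w_{\gamma'}(x_i)\}\zeta_i\big].
$$

The last product is nonnegative and has $P_0$-expectation one. Moreover,

$$
\mathbb E_\gamma\ell_\gamma(I)+\mathbb E_{\gamma'}\ell_{\gamma'}(I^c)=n\Psi(\gamma,\gamma').
$$

Therefore

$$
\mathbb E_0[R_\gamma R_{\gamma'}\mathbf 1_{\mathcal E_\gamma\cap\mathcal E_{\gamma'}}]\le e^{\omega+t^{-2}+2b}\le Ct^2e^{2b}(e^\omega-1).
$$

Integrating both bounds and using (8), we get $\mathbb E_0Z^2\le e^{C/\sqrt t}+Ct^2e^{-b}=1+o(1)$. Thus

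$$
\mathbb E_0(Z-1)^2\le C/M+o(1). \tag{11}
$$

In particular, $Z>0$ with probability at least $1-C/M-o(1)$. When $Z>0$, some $\mathcal E_\gamma$ occurs, and for that $\gamma$,

$$
\log R_\gamma\ge s-2-b\ge t-CM\sqrt t .
$$

Finally, $\sup L_0-L_0(\beta^*)=O_P(1)$ by Wilks' theorem for the ordinary model. Since $M$ is arbitrary, $\Lambda_n\ge t-O_P(\sqrt t)$. ∎

### A.5 Proofs of Corollary 3.2, Corollary 3.3, and Theorem 4.1

*Proof of Corollary 3.2.* By Theorem 3.1, there are increasing integers $n_K$ such that

$$
P_0(|\Lambda_n/\log T_n-1|>1/K)\le1/K
$$

for all $K$-regular $n\ge n_K$. Take the union of these sets of sample sizes over $K=1,2,\dots$. It has logarithmic density one by Proposition 2.1. Convergence holds along it because $K$-regularity implies $K'$-regularity for $K'\ge K$. The table follows from Proposition 2.2. ∎

*Proof of Corollary 3.3.* Apply the argument of Appendix A.3 with the second assertion of Lemma A.4. It shows that the supremum of $L(\beta,\gamma)-L_0(\beta^*)$ over bounded slopes is $O_P(1)$. The unrestricted supremum is at least $\Lambda_n$, which diverges. ∎

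*Proof of Theorem 4.1.* (i) Use the prior of Appendix A.4. By (8), (9) and Jensen's inequality,

$$
\Big(\int\sqrt n\,\mathbb E w_\gamma\,d\nu\Big)^2\le\iint n\,\mathbb E[w_\gamma w_{\gamma'}]\,d\nu\,d\nu\le C\sqrt{t(\delta+t^{-2})}\to0 .
$$

For fixed $M$ we also have $s_n\le s-2$ eventually. Hence $\nu(\mathcal G_n(s_n))\to1$. By (11) and $\mathbb E_0Z\ge1-C/M$,

$$
\mathbb E_0\Big|\int R_\gamma\,d\nu-1\Big|\le C/\sqrt M+o(1).
$$

So the sum of errors of any test is at least $1-C/\sqrt M-o(1)$. Let $M\to\infty$.

(ii) The type I error tends to zero by Theorem 3.1. Take any sequence $\gamma_n\in\mathcal G_n(s_n)$, and write $D_n=D_n(\gamma_n)$. Under $P_{\gamma_n}$, (10) gives $\log R_{\gamma_n}=D_n+O_P(\sqrt{D_n})$.

The score of $L_0$ at $\beta^*$ has mean $O(n\,\mathbb E w_{\gamma_n})=O(\sqrt n)$ and variance $O(n)$. The function $L_0$ is concave, and its Hessian does not involve the responses. Thus $\sup L_0-L_0(\beta^*)=O_P(1)$ still holds, and

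$$
\Lambda_n\ge D_n-O_P(\sqrt{D_n}).
$$

The law of $T_n$ is the same as under $P_0$, so the critical value is at most $t_n+2\sqrt{t_n}$ with probability tending to one. Since $(D_n-t_n-2\sqrt{t_n})/\sqrt{D_n}\to\infty$, the power tends to one. ∎
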